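# The value of morality: consistent Markov blankets are easier to learn

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The Markov blanket of a variable is the smallest set of other variables that screens it off from all the rest [Pearl, 1988]. Blankets are used to select features and to break the learning of a Bayesian network into local problems [Aliferis *et al.*, 2010]. In a faithful network they are the neighbourhoods of the moral graph. A list of blankets is therefore consistent with a directed acyclic graph (DAG) exactly when it describes a moral graph.

Deciding morality is NP-complete [Verma and Pearl, 1993], even for maximum degree 5 [Li *et al.*, 2019]. The manuscript [Anonymous, n.d.], which overlaps with the latter paper, goes on to study how an inconsistent list can be repaired. Behind this programme lies a question that it leaves unanswered. How much does a learner gain by knowing that its $n$ blankets, each of size at most $\Delta$, must be consistent?

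Existing bounds show no gain in terms of $\Delta$. For Gaussian Markov networks, the usual bound on the squared error of the precision matrix from $N$ samples is $n\Delta\log n/N$ [Rothman *et al.*, 2008]. Bounds for DAGs charge $\log n$ per arc [van de Geer and Bühlmann, 2013], and the number of arcs can be of order $n\Delta$. For equal noise variances, [Gao *et al.*, 2022] showed that exact recovery of the moral graph takes order $q\log(n/q)$ samples, where the maximum in-degree $q$ can equal $\Delta$. The closest work on correcting errors concerns the clique union of a *random* hypergraph with fixed edge size, observed exactly [Bresler *et al.*, 2024] or with noise [Gong *et al.*, 2025].

This paper makes three contributions, all in the worst case over networks.

First, we determine the gain for Gaussian data. Suppose that blanket members of strength $\kappa$ are to be found, with a small constant times $n\Delta$ errors allowed in total. The optimal number of samples has order

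$$\frac{\log(n/\Delta)}{\kappa^2}\quad\text{for Markov networks},\qquad \frac1{\kappa^2}\Big(1+\frac{\log n}{\sqrt\Delta}\Big)\quad\text{for Bayesian networks}$$

(Theorem 2). Consistency divides the logarithmic cost of search by $\sqrt\Delta$. Once $\Delta\ge\log^2 n$, that cost disappears.

Second, we show that enforcing consistency corrects errors. Suppose that each membership is reported wrongly with probability $p$. Arbitrary blankets are lost completely when $p\gg\Delta/n$. Consistent blankets of growing size can be recovered with $o(n\Delta)$ errors if and only if $p\to0$ and $\sqrt\Delta\log(1/p)\gg\log n$ (Theorem 3). Taking the nearest moral graph of maximum degree at most $\Delta$ achieves this.

Third, we show that NP-completeness does not block the gain. A convex program attains the optimal sample size in polynomial time for every fixed $\Delta$ (Theorem 4). For $p=n^{-a}$, a clique filter attains the asymptotically exact minimax error (Theorem 5). For constant $p$ and $\Delta=n^{1-\delta}$, however, correction is as hard as finding a planted clique (Theorem 6).

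## 2 Preliminary

All graphs have node set $V=\{1,\dots,n\}$, where $n\ge3$ and $1\le\Delta<n$. We identify a graph with its edge set and write $G\oplus H$ for the symmetric difference. The complete graph on $S$ is $K_S$, and the closed neighbourhood of $v$ is $B_G[v]$. Logarithms are natural unless a base is shown. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm and $\langle\cdot,\cdot\rangle$ is the entrywise inner product.

**Definition 1** The **family** of a node in a DAG consists of the node and its parents. The **moral graph** of the DAG is the union of $K_F$ over its $n$ families $F$.

**Definition 2** $\mathcal G(n,\Delta)$ is the set of graphs of maximum degree at most $\Delta$, and $\mathcal M(n,\Delta)$ is the set of moral graphs in it. We abbreviate these to $\mathcal G$ and $\mathcal M$.

Fix $M\ge4$, and let $\mathcal P$ be the set of symmetric matrices with eigenvalues in $[1/M,M]$. For $\Theta\in\mathcal P$, let $G(\Theta)$ be the graph of its non-zero off-diagonal entries. Its neighbourhoods are the Markov blankets of $\mathcal N(0,\Theta^{-1})$.

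**Definition 3** The class of **Markov networks** is $\mathrm{MN}=\{\Theta\in\mathcal P: G(\Theta)\in\mathcal G\}$. The class $\mathrm{BN}$ of **Bayesian networks** consists of those $\Theta\in\mathrm{MN}$ whose distribution is Markov and faithful to a DAG. In that case $G(\Theta)\in\mathcal M$.

**Definition 4** A pair $ij$ is a **$\kappa$-error** of a graph $\widehat G$ if $ij\in\widehat G$ and $\Theta_{ij}=0$, or if $ij\notin\widehat G$ and $|\Theta_{ij}|\ge\kappa$. Given $\varepsilon>0$, the **sample complexity** $N^*(\mathcal C)$ is the least $N$ for which some learner, given $N$ independent samples, makes at most $\varepsilon n\Delta$ $\kappa$-errors in expectation for every $\Theta\in\mathcal C$.

Thus no minimum edge strength is assumed. Edges weaker than $\kappa$ may be reported or omitted.

**Definition 5** For $0<p\le1/2$, a **$p$-noisy copy** of $G$ is obtained by flipping each pair independently with probability $p$. A **decoder** maps this copy to a graph $\widehat G$. The **risk** $R(\mathcal H,p)$ is the minimum over decoders of $\max_{G\in\mathcal H}\mathbb E|\widehat G\oplus G|$.

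Learners and decoders may be randomized. The constants $C$ and $c$, and those implicit in $\asymp$, depend at most on $M$ and $\varepsilon$. We use three published facts.

- **(F1)** The biadjacency matrix $A$ of any $d$-regular bipartite graph has a signing $A^\pm$ with $\|A^\pm\|\le2\sqrt d$ [Marcus *et al.*, 2015].
- **(F2)** For a fixed DAG, almost all linear Gaussian parameters are faithful [Spirtes *et al.*, 2000].
- **(F3)** An $N\times s$ standard Gaussian matrix has norm above $\sqrt N+\sqrt s+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001].

Finally, for $a\ge0$ and $0<x\le1$, the number of subsets of size at most $a$ in a $d$-element set is at most

$$(1+x)^dx^{-a}\le\exp\big(dx+a\log(1/x)\big).\tag{1}$$

## 3 Counting moral graphs

Describing an arbitrary graph in $\mathcal G$ can require about $\Delta$ node names per node. This section shows that $O(\sqrt\Delta)$ names and $O(\Delta)$ further bits per node suffice for a moral graph. A large family either creates many new edges, which cannot happen often, or consists mostly of nodes that are already adjacent, which makes it cheap to describe.

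**Lemma 1** *Let $J$ be a graph whose closed neighbourhoods have size at most $d$. Let $m\ge1$ and $0<x\le1$. Among the graphs $J\cup K_S$ with $S\subseteq V$, at most*

$$(n+1)^{5\sqrt m}\exp\big(2dx+4m\log(2/x)\big)$$

*have exactly $m$ more edges than $J$.*

*Proof* We may delete from $S$ every node that meets no new edge, so $s=|S|\le2m$. Call $v\in S$ *near* if $|B_J[v]\cap S|\ge s/2$, and *far* otherwise. A far node meets more than $s/2$ new edges. If there are $f$ far nodes, then $f^2\le fs\le4m$. Hence there are at most $(n+1)^{2\sqrt m}$ choices for the far nodes.

For any set $R$ of near nodes,

$$\sum_{z\in S}|B_J[z]\cap R|=\sum_{v\in R}|B_J[v]\cap S|\ge s|R|/2.$$

So some $B_J[z]$ contains at least half of $R$. Starting with all near nodes, repeatedly remove those in such a neighbourhood. Step $j=0,1,\dots$ removes at most $2m2^{-j}$ nodes. Nothing remains after $\lfloor\log_2m\rfloor+2\le3\sqrt m$ steps.

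Each step is described by a node $z$ and a subset of $B_J[z]$. Apply (1) at step $j$ with parameter $x2^{-j}$. The logarithm of the number of choices for all the subsets is at most

$$\sum_{j\ge0}2^{-j}\big(dx+2m\log(1/x)+2mj\log2\big)=2dx+4m\log(2/x).$$

The nodes $z$ contribute a further factor of at most $n^{3\sqrt m}$. □

**Theorem 1** *Let $G\in\mathcal G$, let $t\ge1$ be an integer and let $0<x\le1$. Then*

$$\log\big|\{H\in\mathcal M:|H\oplus G|\le t\}\big|\le9\sqrt{nt}\log n+7n\Delta x+5t\log(2/x).$$

*In particular, $\log|\mathcal M|\le9n(\sqrt\Delta\log n+\Delta)$.*

*Proof* Let $F_1,\dots,F_n$ be the families of a DAG with moral graph $H$. Put $J_0=G$ and $J_i=J_{i-1}\cup K_{F_i}$, so that $J_n=G\cup H$. All closed neighbourhoods in these graphs have size at most $2\Delta+1\le3\Delta$.

Let $m_i=|J_i\setminus J_{i-1}|$. Then $\sum m_i\le t$, and so $\sum\sqrt{m_i}\le\sqrt{nt}$. The number of possible sequences $(m_i)$ is at most

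$$\binom{n+t}{n}=\sum_j\binom nj\binom tj\le\sum_j\frac{(nt)^j}{(j!)^2}\le e^{2\sqrt{nt}}.$$

For each sequence, Lemma 1 leaves at most $(n+1)^{5\sqrt{nt}}\exp(6n\Delta x+4t\log(2/x))$ choices for $J_n$.

To determine $H$, it remains to specify $G\setminus H$. By (1), there are at most $\exp(n\Delta x/2+t\log(1/x))$ choices. Multiplying these bounds and using $2+5\log(n+1)\le9\log n$ proves the first claim. For the second, take $G$ empty, $t=\lfloor n\Delta/2\rfloor$ and $x=1$. □

## 4 Learning Markov blankets

Throughout this section we assume

$$3\le\Delta\le n/4,\qquad 0<\kappa\le\frac1{100\sqrt\Delta},\qquad 0<\varepsilon\le\frac1{5000}.\tag{2}$$

The range of $\kappa$ is the natural one up to a constant, because a row of $\Theta$ has at most $M^2/\kappa^2$ entries of magnitude $\kappa$ or more. Two lemmas give the upper bounds and three give the lower bounds.

Let $\Sigma=\Theta^{-1}$, let $\widehat\Sigma$ be the sample second-moment matrix, and put $\xi=\Sigma-\widehat\Sigma$. Define $f(\Theta')=\langle\widehat\Sigma,\Theta'\rangle-\log\det\Theta'$. On $\mathcal P$, its second derivative in direction $D$ is at least $\|D\|_F^2/M^2$. Hence, whenever $\Theta+D\in\mathcal P$,

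$$f(\Theta+D)-f(\Theta)\ge\frac{\|D\|_F^2}{2M^2}-\langle\xi,D\rangle.\tag{3}$$

**Lemma 2** *Let $\mathcal L$ be a $d$-dimensional space of symmetric matrices and let $\rho>0$. The probability that some $D\in\mathcal L$ satisfies*

$$\|D\|\le2M,\qquad\|D\|_F\ge\rho,\qquad\langle\xi,D\rangle\ge\|D\|_F^2/(2M^2)$$

*is at most $5^d\exp(-N\rho^2/(128M^6))$.*

*Proof* Let $Q=\{A\in\mathcal L:\|A\|\le2M,\ \|A\|_F\le\rho\}$. Rescaling such a $D$ gives $A\in Q$ with $\langle\xi,A\rangle\ge\rho^2/(2M^2)$. By the usual volume argument, there is $Q_0\subset Q$ with $|Q_0|\le5^d$ and $Q\subseteq Q_0+Q/2$. So some $A\in Q_0$ has $\langle\xi,A\rangle\ge\rho^2/(4M^2)$.

Fix $A\in Q_0$, and let $\lambda_j$ be the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Then $\sum\lambda_j^2\le M^2\rho^2$ and $|\lambda_j|\le2M^2$. The variable $N\langle\xi,A\rangle$ is distributed as $\sum_{i\le N}\sum_j\lambda_j(1-g_{ij}^2)$, with independent standard normal $g_{ij}$.

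We have $\mathbb Ee^{y(1-g^2)}\le e^{2y^2}$ for $|y|\le1/4$. Chernoff's bound with parameter $1/(16M^4)$ therefore gives probability at most $\exp(-N\rho^2/(128M^6))$ for this $A$. A union bound finishes the proof. □

**Lemma 3** *Let $\mathcal H\subseteq\mathcal G$, and let $\Theta\in\mathcal P$ satisfy $G(\Theta)\in\mathcal H$. Let $\widehat\Theta$ minimize $f$ over the matrices in $\mathcal P$ whose graph is contained in a member of $\mathcal H$. Then*

$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le C(\log|\mathcal H|+n\Delta)/N.$$

*Proof* Put $D=\widehat\Theta-\Theta$. Then $\|D\|\le M$, and (3) gives $\langle\xi,D\rangle\ge\|D\|_F^2/(2M^2)$. For some $H\in\mathcal H$, the matrix $D$ is supported on the diagonal and $G(\Theta)\cup H$. Each such space has dimension at most $n(\Delta+1)$. By Lemma 2,

$$\Pr(\|D\|_F\ge\rho)\le|\mathcal H|\,5^{n(\Delta+1)}\exp\big(-N\rho^2/(128M^6)\big).$$

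Integrating this tail bound proves the lemma. □

For any symmetric estimate $\widehat\Theta$, the graph $\{ij:|\widehat\Theta_{ij}|>\kappa/2\}$ satisfies

$$\#\{\kappa\text{-errors}\}\le2\|\widehat\Theta-\Theta\|_F^2/\kappa^2.\tag{4}$$

The lower bounds use the following form of Fano's inequality.

**Lemma 4** *Let $\Pi$ consist of $q$ independent uniform $b\times b$ permutation matrices, where $b\ge2$. Suppose that $N$ samples are drawn from $P_\Pi$, and that $\mathrm{KL}(P_\Pi\|P_0)\le\eta qb$ for a fixed $P_0$. If $N\le\log b/(4\eta)$, then every estimate of $\Pi$ has more than $qb/50$ wrong entries in expectation.*

*Proof* The entropy of $\Pi$ is $q\log b!\ge\frac12qb\log b$. Its mutual information with the data is at most $N\eta qb$. So its conditional entropy is at least $\frac14qb\log b$.

An estimate with at most $qb/50$ expected errors gets a row wrong with average probability at most $1/50$. The binary entropy of $1/50$ is below $0.1$. Fano's inequality for each row, together with concavity, then bounds the conditional entropy by $qb(0.1+0.02\log b)<\frac14qb\log b$. This is a contradiction. □

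A *random array* will mean a block matrix whose blocks are independent uniform $b\times b$ permutation matrices. Nodes not used in a construction are independent standard normal variables. We also use that $b\ge\lfloor n/(2\Delta)\rfloor$ implies $b\ge2$ and $\log b\ge\frac13\log(n/\Delta)$.

**Lemma 5** *$N^*(\mathrm{MN})\ge c\log(n/\Delta)/\kappa^2$.*

*Proof* Let $A$ be a random array of $\Delta\times\Delta$ blocks with $b=\lfloor n/(2\Delta)\rfloor$. Put

$$\Theta=I+E,\qquad E=2\kappa\begin{pmatrix}0&A^\pm\\(A^\pm)^{T}&0\end{pmatrix}.$$

By (F1), $\|E\|\le1/25$, so $\Theta\in\mathrm{MN}$. Here $q=\Delta^2$. The divergence from $\mathcal N(0,I)$ is

$$\tfrac12\sum_\lambda\Big(\frac1{1+\lambda}-1+\log(1+\lambda)\Big)\le\sum_\lambda\lambda^2=8\kappa^2qb,$$

where $\lambda$ runs over the eigenvalues of $E$. Every wrong entry of $A$ is a $\kappa$-error, and $qb/50\ge n\Delta/200$. Lemma 4 applies. □

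**Lemma 6** *$N^*(\mathrm{BN})\ge c\,(1+\log n/\sqrt\Delta)/\kappa^2$.*

*Proof* We use networks with two layers. The roots are independent standard normal variables. The vector of children is $W$ times the vector of roots, plus standard normal noise. The child–root block of $\Theta$ is then $-W$, and the root–root block is $I+W^TW$. If $\|W\|<1/2$, the eigenvalues of $\Theta$ lie in $(1/4,9/4)$. The divergence between the networks with matrices $W$ and $W_0$ is $\frac12\|W-W_0\|_F^2$.

We count errors only on pairs of strength $2\kappa$ and on pairs outside the moral graph. By (F2), an arbitrarily small perturbation makes each network faithful to its DAG. It preserves these kinds of error and changes their expected number arbitrarily little. So we need not check faithfulness.

*Construction 1.* Put $h=\lfloor(\Delta+1)/4\rfloor$ and $b=2$. Take $\lfloor n/(4h)\rfloor$ disjoint networks, each with $2h$ roots and $2h$ children. In each, let $W=2\kappa A^\pm$ for an independent random array $A$ of $h\times h$ blocks. Blankets have size at most $4h-1\le\Delta$, and $\|W\|<1/2$.

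A child–root pair is in the moral graph exactly when its entry of $A$ is 1. We have $qb\ge nh/4\ge n\Delta/32$, so $qb/50>\varepsilon n\Delta$. Taking $W_0=0$ gives $\eta=2\kappa^2$. Lemma 4 yields $N^*(\mathrm{BN})\ge c/\kappa^2$.

*Construction 2.* Put $k=\lfloor\sqrt{\Delta/2}\rfloor$ and $b=\lfloor n/(3k^2)\rfloor$. Form $kb$ groups, each with $k$ children and $k$ roots called *anchors*. Within a group, every anchor is a parent of every child. These arcs have fixed weights $\pm1/(8\sqrt k)$, signed by (F1).

Add $k^2b$ *free* roots. Let $A$ be a random array of $k\times k^2$ blocks, with rows indexed by groups and columns by free roots. Divide its block columns into $k$ batches of $k$. If $A_{gw}=1$ and $w$ is in batch $i$, draw an arc from $w$ to the $i$th child of group $g$. These arcs form a $k$-regular bipartite graph. Give them weights $\pm16\kappa\sqrt k$, signed by (F1). Then $\|W\|\le1/4+32\kappa k<1/2$.

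The blankets of a child, an anchor and a free root have sizes at most $2k$, $k^2+2k-1$ and $2k^2$ respectively. Each of these is at most $\Delta$.

Let $u$ be an anchor of $g$ and $w$ a free root. If $A_{gw}=1$, they have exactly one common child, and $|\Theta_{uw}|=2\kappa$. Otherwise they are non-adjacent in the moral graph. Estimate $A_{gw}$ from the learned graph by a majority vote over the $k$ anchors of $g$. Each wrong entry then accounts for at least $k/2$ $\kappa$-errors.

Let $W_0$ retain only the arcs from anchors. Then $q=k^3$ and $\eta=128\kappa^2k$. By Lemma 4, if $N\le\log b/(512k\kappa^2)$, the expected number of $\kappa$-errors exceeds

$$\frac{k^4b}{100}\ge\frac{nk^2}{600}\ge\frac{n\Delta}{4800}.$$

Hence $N^*(\mathrm{BN})\ge c\log(n/\Delta)/(\sqrt\Delta\,\kappa^2)$. Since $\log\Delta\le\sqrt\Delta$, the two constructions together prove the lemma. □

**Theorem 2** *Under (2),*

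$$N^*(\mathrm{BN})\asymp\frac1{\kappa^2}\Big(1+\frac{\log n}{\sqrt\Delta}\Big),\qquad N^*(\mathrm{MN})\asymp\frac{\log(n/\Delta)}{\kappa^2}.$$

*Proof* The lower bounds are Lemmas 5 and 6. For the upper bounds, combine Lemma 3 with (4). For BN, take $\mathcal H=\mathcal M$ and use Theorem 1. For MN, take $\mathcal H=\mathcal G$ and use $\log|\mathcal G|\le n\Delta\log(en/\Delta)$, which follows from (1). □

The upper bound for BN uses only the morality of $G(\Theta)$. Thus morality alone accounts, up to a constant, for the whole advantage of Bayesian networks in this problem.

**Corollary 1** *For $3\le\Delta\le n/4$, the minimax value of $\mathbb E\|\widehat\Theta-\Theta\|_F^2$ has order*

$$n\min\Big\{1,\frac{\Delta+\sqrt\Delta\log n}{N}\Big\}\ \text{ over BN},\qquad n\min\Big\{1,\frac{\Delta\log(n/\Delta)}{N}\Big\}\ \text{ over MN}.$$

*Proof* The upper bounds follow from Lemma 3 and the trivial bound $nM^2$. For the lower bounds, fix $\varepsilon=1/5000$ and write the relevant lower bound of Theorem 2 as $\beta/\kappa^2$. Choose $\kappa^2=\min\{10^{-4}/\Delta,\ \beta/(2N)\}$. Then $N<N^*$, so (4) forces a worst-case squared error of at least $\varepsilon n\Delta\kappa^2/2$. □

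**Remark 1** The saving belongs to the blankets collectively. Give one designated node $\Delta$ parents of weight $2\kappa$, one chosen uniformly from each of $\Delta$ equal blocks. The argument of Lemma 4 shows that order $\log(n/\Delta)/\kappa^2$ samples are still needed to learn that blanket with at most $\Delta/50$ errors. Consistency prevents many blankets from being this hard at once.

## 5 Correcting Markov blankets

We now put the distribution aside and treat a learner's output as a noisy graph. The next lemma analyses the repair that edits as few pairs as possible. It allows dependent errors.

**Lemma 7** *Let $G\in\mathcal M$. Let $Y$ be a random graph with $\Pr(F\subseteq Y\oplus G)\le p^{|F|}$ for every set $F$ of pairs. If $\widehat G\in\mathcal M$ minimizes $|\widehat G\oplus Y|$, then*

$$\mathbb E|\widehat G\oplus G|\le Cn\Big[\Big(\frac{\log n}{\log(1/p)}\Big)^2+\Delta p^{1/20}\Big].$$

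*Proof* Put $\ell=\log(1/p)$ and $x=p^{1/20}$. If $\ell<100$, the claim follows from $|\widehat G\oplus G|\le n\Delta$. So assume $\ell\ge100$.

A graph $H$ with $|H\oplus G|=t$ can be chosen only if at least half of $H\oplus G$ was flipped. This has probability at most $2^tp^{t/2}$. By Theorem 1,

$$\log\Pr(|\widehat G\oplus G|=t)\le9\sqrt{nt}\log n+7n\Delta x+6t\log2-t\ell/4.$$

Let $t_0=n(180\log n/\ell)^2+2n\Delta x$. For $t\ge t_0$, each of the three positive terms is at most $t\ell/20$, so the probability is at most $p^{t/10}$. The expectation is therefore at most $t_0+\sum_{t\ge1}tp^{t/10}\le t_0+2p^{1/10}$. □

For the converse we hide small cliques in the noise. A *transversal* of a collection of disjoint blocks contains one node from each block.

**Lemma 8** *Take $r\ge2$ blocks of size $b$, and let $1\le u\le b$. Let $F$ be the union of the complete graphs on $b-u+1$ disjoint transversals, chosen uniformly. Put $m=|F|$ and $y=rp^{-r/2}/u$. If $y\le1/2$, every estimate $\widehat F$ from a $p$-noisy copy of $F$ satisfies*

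$$\mathbb E|\widehat F\oplus F|\ge m\big(1-r\sqrt{2by/u}\big).$$

*Proof* An output with more than $2m$ edges is worse than the empty graph. So assume $|\widehat F|\le2m\le br^2$. Order the transversals at random and fix two blocks. Let $e(K)$ be the edge between these blocks in the first transversal $K$. It suffices to prove that $\Pr(e(K)\in\widehat F)\le r\sqrt{2by/u}$.

Condition on the other transversals. Then $K$ is uniform among the $u^r$ transversals of the unused nodes. Let $Q$ be the law of the observation when $K$ is omitted, and let $L_K$ be the likelihood ratio when it is present. If $|K\cap K'|=j$, then

$$\mathbb E_QL_KL_{K'}=\Big(\frac{(1-p)^2}{p}+\frac{p^2}{1-p}\Big)^{\binom j2}\le p^{-\binom j2}.$$

Put $Z_e=u^{-r}\sum_{K:e(K)=e}L_K$. Summing according to the overlap of two transversals gives

$$\sum_e\mathbb E_QZ_e^2\le\sum_{j=2}^r\binom{r-2}{j-2}u^{-j}p^{-\binom j2}\le\frac1u\sum_{j\ge2}y^{j-1}\le\frac{2y}u.$$

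The required probability is $\mathbb E_Q\sum_{e\in\widehat F}Z_e$. By Cauchy–Schwarz, it is at most $\sqrt{br^2\cdot2y/u}$. □

Suppose that independent copies of this construction use disjoint sets of block pairs. Their error bounds then add, because the observations on other pairs amount to private randomness for the decoder.

**Lemma 9** *(a) Fix $\eta>0$ and let $n\to\infty$. If $r=r(n)\ge2$ satisfies $r(r-1)\le\Delta$ and $p^{-r/2}\le n^{1-\eta}$, then $R(\mathcal M,p)\ge(1-o(1))n\binom r2$.*

*(b) Always, $R(\mathcal M,p)\ge pn\Delta/8$.*

*Proof* (a) Since $p\le1/2$, we have $r\le3\log n$. Take $L=\lceil\log^4n\rceil$ numbered blocks of size $b=\lfloor n/L\rfloor$, and put $u=\lceil b/\log n\rceil$.

Let $a_i=ri^2+i$ for $0\le i<r$. These numbers are below $r^3$ and have distinct positive differences. Indeed, for $i>j$, the residue of $a_i-a_j$ modulo $r$ determines $i-j$, and its value then determines $i+j$.

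For each $1\le s\le L-r^3$, place an independent copy of the construction in Lemma 8 on blocks $s+a_0,\dots,s+a_{r-1}$. No pair of blocks is used twice. Each block is used at most $r$ times, so degrees are at most $r(r-1)$.

In each transversal, make the node in the highest block a child of the others. Arcs go upwards, and no node is the child in two transversals. So the union is the moral graph of a DAG. It has $(1-o(1))n\binom r2$ edges. Since $y\le n^{-\eta+o(1)}$ and $b/u\le\log n$, Lemma 8 gives the claim.

(b) Put $h=\lfloor(\Delta+1)/2\rfloor$. Take $\lfloor n/(2h)\rfloor$ groups, each consisting of a clique and an independent set of size $h$. Within each group, include every pair between the two parts independently with probability $1/2$. The graph is chordal, hence moral, and its degrees are at most $\Delta$. There are at least $n\Delta/8$ random pairs, and any decoder errs on each with probability at least $p$. □

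**Theorem 3** *Let $n\to\infty$, with $p$ and $\Delta$ depending on $n$.*

*(a) If $pn/\Delta\to\infty$, then $R(\mathcal G,p)=(1-o(1))n\Delta/2$. Asymptotically, no decoder improves on the empty graph.*

*(b) If $\Delta\to\infty$, then $R(\mathcal M,p)=o(n\Delta)$ if and only if*

$$p\to0\qquad\text{and}\qquad\frac{\sqrt\Delta\,\log(1/p)}{\log n}\to\infty.$$

*Proof* (a) Take $\Delta+1$ blocks of size $b=\lfloor n/(\Delta+1)\rfloor$, so that $pb\to\infty$. On every pair of blocks, use Lemma 8 independently with $r=2$ and $u=\lceil b(pb)^{-1/4}\rceil=o(b)$. The union lies in $\mathcal G$ and has $(1-o(1))n\Delta/2$ edges. Moreover, $y\le by/u\le2(pb)^{-1/2}\to0$. This gives the lower bound, and the empty graph gives the upper bound.

(b) Sufficiency follows from Lemma 7. Lemma 9(b) shows that $p\to0$ is necessary. Suppose that $\sqrt\Delta\log(1/p)\le A\log n$ along a subsequence, where $A\ge1$ is constant. Lemma 9(a), with $r=\lfloor\sqrt\Delta/A\rfloor$ and $\eta=1/2$, gives risk at least $(1-o(1))n\Delta/(2A^2)$ along it. □

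For example, take $\Delta=\lceil\log^2n\rceil$ and let $p\to0$ very slowly. The noisy graph has $n^{2-o(1)}$ false edges and only $n^{1+o(1)}$ true ones. Its nearest member of $\mathcal M$ nevertheless has $o(n\Delta)$ errors.

## 6 Complexity

The estimators above optimize over $\mathcal M$, and even membership in this set is NP-complete. We now replace it by a convex relaxation, based on the following lemma.

**Lemma 10** *For every $G\in\mathcal M$, there are at most $2n$ node sets such that each edge lies within one of them, each has size at most $\Delta+1$, and their total size is at most $3n\sqrt\Delta$.*

*Proof* Mark each node independently with probability $1/\sqrt\Delta$. Take $B_G[v]$ for every marked $v$, together with every family that contains no marked node. A family containing a marked node $v$ lies within $B_G[v]$, so all edges are covered. The expected total size is at most

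$$\frac{n(\Delta+1)}{\sqrt\Delta}+n\max_{s\ge0}se^{-s/\sqrt\Delta}\le3n\sqrt\Delta.\qquad\square$$

Algorithm 1 uses a fractional version of this cover. Its penalty is the perspective relaxation from sparse optimization [Frangioni and Gentile, 2006; Pilanci *et al.*, 2015]. A subscript $T$ denotes a principal submatrix. We read $w^2/0$ as $0$ if $w=0$, and as $\infty$ otherwise.

**Algorithm 1** Learning Markov blankets with relaxed morality

*Require:* $\widehat\Sigma$, $N$, $\Delta$, $M$ and $\kappa$. Put $\gamma=1/(4M^2)$.

1. Call $T\subseteq V$ *admissible* if $1\le|T|\le\Delta+1$ and $\|\widehat\Sigma_T\|\le2M$.
2. Introduce variables $\Theta'\in\mathcal P$, $z_{ij}=z_{ji}\in[0,1]$ for $i\ne j$, and $y_T\ge0$ for admissible $T$. Impose
$$\sum_T|T|y_T\le3n\sqrt\Delta,\qquad z_{ij}\le\sum_{T\ni i,j}y_T.$$
3. Minimize $f(\Theta')+\gamma\sum_{i\ne j}\big((\Theta'_{ij})^2/z_{ij}-(\Theta'_{ij})^2\big)$ to within $1/N$.
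4. Return the resulting matrix $\widehat\Theta$ and the graph $\{ij:|\widehat\Theta_{ij}|>\kappa/2\}$.

**Theorem 4** *Algorithm 1 solves a convex program of size $n^{O(\Delta)}$. If $\Theta\in\mathcal P$ and $G(\Theta)\in\mathcal M$, then*

$$\mathbb E\|\widehat\Theta-\Theta\|_F^2\le Cn\sqrt\Delta\,(\log n+\Delta)/N.$$

*It therefore attains the BN rates of Theorem 2 and Corollary 1 whenever $\Delta\le\log n$. For fixed $\Delta$, it runs in polynomial time.*

*Proof* The function $f(\Theta')-\gamma\sum_{i\ne j}(\Theta'_{ij})^2$ is convex on $\mathcal P$, because $2\gamma<1/M^2$. The function $w^2/z$ is jointly convex. The constraints are linear or semidefinite and bound all variables. So standard convex optimization takes time polynomial in $n^{\Delta}$ and $N$.

Put $D=\widehat\Theta-\Theta$. Since $\|D\|_F^2\le nM^2$, we may assume $N\ge100(\Delta+\log n)$. Fix a cover of $G(\Theta)$ from Lemma 10. By (F3) with $t=\sqrt N/5$, all its sets are admissible except with probability $2ne^{-N/50}\le200/N$. This exceptional event contributes at most $Cn/N$ to the expectation.

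Outside that event, $\Theta$ is feasible with objective value $f(\Theta)$. To see this, take $z$ to be the indicator of $G(\Theta)$ and $y$ the indicator of the cover.

Now let $z$ and $y$ be the values found by the algorithm. Let $\Gamma$ be the set of positions where $\Theta$ is non-zero, including the diagonal. Use (3) and drop the non-negative penalty terms on $\Gamma$. This gives

$$2\gamma\|D\|_F^2+\gamma\sum_{(i,j)\notin\Gamma}\big(D_{ij}^2/z_{ij}-D_{ij}^2\big)\le\langle\xi,D\rangle+1/N.$$

Apply $aw-\gamma w^2/z\le za^2/(4\gamma)$ to each entry, using 1 in place of $z_{ij}$ on $\Gamma$. We obtain

$$\gamma\|D\|_F^2\le\frac1{4\gamma}\Big(\sum_{(i,j)\in\Gamma}\xi_{ij}^2+\sum_{i\ne j}z_{ij}\xi_{ij}^2\Big)+\frac1N.\tag{5}$$

Since $\mathbb E\xi_{ij}^2\le2M^2/N$, the first sum has expectation at most $Cn\Delta/N$. The second sum is at most

$$\sum_Ty_T\|\xi_T\|_F^2\le3n\sqrt\Delta\,\omega,\qquad\text{where }\ \omega=\max_{T\text{ admissible}}\|\xi_T\|_F^2/|T|.$$

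Set $\omega=0$ if no set is admissible. For admissible $T$, the matrix $\xi_T$ is a difference of positive semidefinite matrices of norm at most $2M$. Hence $\|\xi_T\|\le2M$. Padded with zeros, it also satisfies $\langle\xi,\xi_T\rangle=\|\xi_T\|_F^2$.

Apply Lemma 2 to the matrices supported on $T\times T$, with $\rho^2=w|T|$, and sum over all $T$ of size at most $\Delta+1$. Then

$$\Pr(\omega\ge w)\le\min\Big\{1,\sum_{s\ge1}\theta^s\Big\}\le2\theta,\qquad\theta=n5^{\Delta+1}e^{-Nw/(128M^6)}.$$

So $\mathbb E\omega\le C(\log n+\Delta)/N$. Substituting in (5) proves the error bound, and (4) gives the bound for blankets. □

For polynomially small noise, the risk can be found exactly to first order. The decoder is the clique estimator used for random hypergraphs in [Bresler *et al.*, 2024; Gong *et al.*, 2025]. The new point is that it is minimax over all graphs in $\mathcal M$.

**Theorem 5** *Fix $a\in(0,1)$ with $2/a$ not an integer, and put $r=\lfloor2/a\rfloor$. If $p=n^{-a}$ and $r(r-1)\le\Delta\le n^{o(1)}$, then*

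$$R(\mathcal M,p)=\Big(\binom r2+o(1)\Big)n,\qquad R(\mathcal G,p)=(1-o(1))\frac{n\Delta}2.$$

*The first risk is attained in polynomial time by keeping exactly the edges that lie in an $(r+1)$-clique of the noisy graph.*

*Proof* The second formula is Theorem 3(a), and the lower bound in the first is Lemma 9(a). It remains to analyse the decoder. Put $k=r+1>2/a$.

A true edge that lies in no $k$-clique of $G$ belongs to a family of size at most $r$. There are at most $n\binom r2$ such edges. Every other true edge is lost with probability at most $k^2p$, which contributes $o(n)$ in total.

A false output edge lies in a $k$-set $S$ that is a clique in the noisy graph but not in $G$. At most $n^{j+o(1)}$ such sets induce exactly $j$ components in $G$. If $j=1$, the set becomes a clique with probability at most $p$. If $j\ge2$, every node of $S$ has at least $j-1$ non-neighbours in $S$, so this probability is at most $p^{(j-1)k/2}$. The expected number of these sets that become cliques is therefore at most

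$$n^{1-a+o(1)}+\sum_{j=2}^kn^{1+(j-1)(1-ak/2)+o(1)}=o(n).$$

Each contributes a bounded number of edges. □

Now let $p$ be a small constant and $\Delta=\lfloor n^{1-\delta}\rfloor$. Lemma 7 gives risk $O(p^{1/20}n\Delta)$, but efficient decoding meets a barrier. We use the following form of the *planted clique conjecture* [Brennan *et al.*, 2018]. For every constant $q\in(0,1)$, no randomized polynomial time test detects, with advantage bounded away from zero, a clique of size $\nu^{1/2-\Omega(1)}$ planted in the random graph $G(\nu,q)$.

**Theorem 6** *Fix $p\in(0,1/2)$ and $\delta\in(0,1)$, and let $\Delta=\lfloor n^{1-\delta}\rfloor$. Suppose that a polynomial time decoder has expected error at most $n\Delta/20$ for every $G\in\mathcal M$ and all large $n$. Then the planted clique conjecture is false.*

The reduction is given in Section 8.

## 7 Conclusion

Consistency with a DAG reduces the search cost of learning $n$ Markov blankets from $\Delta\log n$ to $\sqrt\Delta\log n$ per node. For well-conditioned Gaussian networks this is the exact order of the gain, and it is available in polynomial time for fixed $\Delta$. The same counting argument shows that repair towards a moral graph corrects noise under which arbitrary blankets are lost.

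These guarantees concern total error, and Remark 1 shows that they cannot hold for every individual blanket. We have not determined the sample complexity for discrete variables or the best exponent of $p$ in Lemma 7. It also remains open whether the optimal Gaussian rate can be reached in time polynomial in both $n$ and $\Delta$, since Theorem 6 applies only to noisy graphs.

## 8 Appendix

### 8.1 Reduction of planted clique to decoding

*Proof of Theorem 6* Let $n=2\nu$ and $k=\lfloor\sqrt{\Delta/2}\rfloor$. Take $\nu$ roots and $\nu$ sinks. Give each sink an independent uniform set of $k$ roots as parents, and let $G$ be the moral graph. Except with probability $\nu e^{-k/3}$, every root has at most $2k$ children, and then $G\in\mathcal M$. The exceptional event is negligible in all expectations below.

Modify the decoder to return the empty graph whenever its output has more than $n\Delta$ edges. This does not increase its error on $\mathcal M$. Also permute the roots and the sinks at random before running it, and undo the permutations afterwards. Call the output $\widehat G$. Fix a sink $z$ with parent set $K$.

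*Claim.* Conditional on $K$, each pair within $K$ is in $\widehat G$ with probability at least $1/2$. Every other pair of roots is in $\widehat G$ with probability $O(\Delta/n)$.

To prove this, count incidences between sinks and pairs of their parents. There are $\nu\binom k2=(1+o(1))n\Delta/8$ of them. The pair in a given incidence lies in a second parent set with probability at most $k^2/\nu=o(1)$. So the expected fraction of incidences missed by $\widehat G$ is at most $2/5+o(1)$. Symmetry gives the first assertion.

By symmetry, a pair of roots outside $K$ is present with probability at most $n\Delta/\binom{\nu-k}2=O(\Delta/n)$. For the remaining pairs, average over the sinks. The expected sum of the $\widehat G$-degrees in $K$ is at most $(2k)(2n\Delta)/\nu+o(1)=O(k\Delta)$. There are $k(\nu-k)$ pairs of roots with exactly one end in $K$, all equally likely to be present. This proves the claim.

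Put $t=\lceil3/\delta\rceil$, $q_0=p/(1-p)$ and $q=q_0^t$. Let $X$ be $G(\nu+1,q)$ with a planted clique of size $k+1=\Theta(\nu^{(1-\delta)/2})$. Try each node of $X$ as the sink $z$, with the other nodes as roots. Consider a trial in which $z$ is in the planted clique, and let $K$ be the rest of that clique.

We first make $t$ copies of $X$ by graph cloning [Brennan *et al.*, 2019]. An edge of $X$ is placed in every copy. For a non-edge, draw its $t$ indicators from $\mathrm{Bernoulli}(q_0)^t$, conditioned on not all being 1. Given the clique, the copies are independent, and each has background density $q_0$.

Process each copy independently as follows.

1. Add $\nu-1$ new sinks, and include each new pair with probability $q_0$.
2. Give each new sink a uniform set of $k$ roots as parents, and complete its family to a clique.
3. Delete every edge independently with probability $p$.

Since $q_0(1-p)=p$, the result is a $p$-noisy copy of the random moral graph above, conditioned on $z$ having parent set $K$.

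Decode all $t$ graphs, and keep the pairs of roots that appear in every output. By the claim, the expected number of retained pairs not within $K$ is at most $n^2\cdot O(n^{-\delta})^t=o(1)$. The retained fraction of the pairs within $K$ has mean at least $2^{-t}$. So it is at least $2^{-t-1}$ with probability at least $2^{-t-1}$.

With probability bounded away from zero, the ends of the retained pairs therefore form a clique of $X$ of size at least $c_tk$, where $c_t>0$ depends only on $t$. Accept if any trial produces such a clique. Without planting, all cliques of $X$ have size $O(\log\nu)$ with probability $1-o(1)$. The test runs in polynomial time and has advantage bounded away from zero. □

## References

[Aliferis *et al.*, 2010] C. F. Aliferis, A. Statnikov, I. Tsamardinos, S. Mani, and X. D. Koutsoukos. Local causal and Markov blanket induction for causal discovery and feature selection for classification, Part I. *Journal of Machine Learning Research*, 11:171–234, 2010.

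[Anonymous, n.d.] Weak recursively simplicial graphs. Manuscript.

[Brennan *et al.*, 2018] M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *Conference on Learning Theory*, 2018.

[Brennan *et al.*, 2019] M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. In *Conference on Learning Theory*, 2019.

[Bresler *et al.*, 2024] G. Bresler, C. Guo, and Y. Polyanskiy. Thresholds for reconstruction of random hypergraphs from graph projections. In *Conference on Learning Theory*, 2024.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

[Frangioni and Gentile, 2006] A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0–1 mixed integer programs. *Mathematical Programming*, 106:225–236, 2006.

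[Gao *et al.*, 2022] M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

[Gong *et al.*, 2025] S. Gong, Z. Li, and Q. Xu. Detection and reconstruction of a random hypergraph from noisy graph projection. arXiv:2506.17527, 2025.

[Li *et al.*, 2019] Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[Marcus *et al.*, 2015] A. W. Marcus, D. A. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182:307–325, 2015.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Pilanci *et al.*, 2015] M. Pilanci, M. J. Wainwright, and L. El Ghaoui. Sparse learning via Boolean relaxations. *Mathematical Programming*, 151:63–87, 2015.

[Rothman *et al.*, 2008] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2:494–515, 2008.

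[Spirtes *et al.*, 2000] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

[van de Geer and Bühlmann, 2013] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41:536–567, 2013.

[Verma and Pearl, 1993] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. In *Uncertainty in Artificial Intelligence*, pages 391–399, 1993.
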